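# A Single-Exponential Integer Programming Model for View and Index Selection, and the Limits of Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The view- and index-selection problem asks which aggregate views and indexes to store in limited space so that a query workload is answered most cheaply. Asgharzadeh Talebi, Chirkova and Fathi obtained an exact integer programming model by pruning the candidates, but with $k$ attributes it can still have more than $k!$ variables. Under their cost model, we give an exact mixed-integer model for $m\ge2$ queries with at most $(k+4)m2^{k-1}$ variables. Its linear relaxation is never weaker than theirs and can be stronger by an unbounded factor. We then consider exact models with bounded integer variables whose coefficients are rational functions of the data. Among those in which the data enter only the objective and the storage constraint, with the storage limit only as its right-hand side, our model has minimum size up to a factor polynomial in $k$ and $m$. A second model has the same property without this restriction on where the data enter. Both lower bounds hold for every workload if query frequencies are part of the input, and for unit frequencies if the queries share an attribute. Finally, unless P = NP, no algorithm polynomial in the size of the data cube can list a set of indexes that contains an optimal selection.

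**Keywords:** Integer programming, Network flows, Lower bounds, View and index selection, OLAP

## 1 Introduction

A data warehouse answers analytical (OLAP) queries faster if it stores aggregated copies of its data, called views, together with indexes on them. Both kinds of structure compete for the same storage, and there are many to choose from. A database with $k$ attributes has about $2^k$ views, and a view with $j$ attributes has $j!$ indexes.

Asgharzadeh Talebi et al. (2013) wrote this selection problem as an integer program, $IP1$, with a variable for every view and index. Their main theorem says that the optimum is preserved if one keeps only the raw-data view and the unions of queries, and only one index for each source-sink path in a digraph attached to each view. They call the resulting model $IP2$. The number of paths can still be factorial in $k$, and for large instances they turn to a heuristic.

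This article asks how small an exact model can be. Section 2 fixes the setting. In Section 3 we replace the paths by a continuous flow. For $m$ queries this gives an exact model with $O(km2^k)$ variables and a linear relaxation at least as strong as that of $IP2$ (Theorem 1). A second exact model gives up the guarantee on the relaxation and needs no separate digraph for each view (Theorem 2).

In Section 4 we show that both models have minimum size, up to factors polynomial in $k$ and $m$, within two classes of models with bounded integer variables and coefficients rational in the data (Theorem 3). This holds workload by workload, provided that frequencies are part of the input or the queries share an attribute. In Section 5 we show that, unless P = NP, no efficient pruning of $IP1$ achieves single-exponential size, even if it reads the entire instance (Theorem 4). Section 6 concludes.

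### 1.1 Related Work

The view lattice is due to Harinarayan et al. (1996), and the cost model for indexes to Gupta et al. (1997). Both papers give greedy algorithms, and Chirkova and Yang (2012) survey the later literature. Index advisors based on integer programming, such as that of Dash et al. (2011), optimize over an explicit list of candidates. For exact joint selection over all views and attribute orders, the strongest reduction we know is that of Asgharzadeh Talebi et al. (2013). We use their views and digraphs, and our Lemma 1 restates their result.

The closest other work is by Jordan et al. (2017). They use the theorem of Dilworth (1950) to find the fewest indexes on one relation that make every search a prefix of some index. We use their correspondence between indexes and chains. Their problem has no choice of views, storage limit or partial prefix matches. For covering many elements with a given number of chains, see Cáceres et al. (2026) and references therein. Replacing path variables by arc flows is a standard device; see, for instance, Valério de Carvalho (1999).

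Lower bounds for mixed-integer extended formulations, such as those of Cevallos et al. (2018), concern descriptions of a fixed polytope. Ours require only the correct optimal value, and use dimension and transcendence-degree arguments familiar from algebraic complexity (Bürgisser et al. (1997)). Our databases adapt classical constructions of relations with prescribed keys (see Beeri et al. (1984)). Recovering an NP witness from short candidate lists by list decoding is an idea used by Sivakumar (1999). We implement it with the expanders of Guruswami et al. (2009).

## 2 Preliminaries

### 2.1 Cost Model

A database is a nonempty relation on a set $A$ of $k$ attributes. For $X\subseteq A$, let $s(X)$ be the number of distinct projections of its rows onto $X$. The function $s$ is nondecreasing, and $s(\emptyset)=1$.

A *view* is a nonempty set $v\subseteq A$, and $A$ is the raw-data view. An *index* on $v$ is a permutation $\pi$ of $v$. A *prefix* of $\pi$ is the set of its first $j$ attributes, for some $j\ge0$. The view $v$ and each index on it occupy $s(v)$ units of storage.

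As in Asgharzadeh Talebi et al. (2013), a *query* is a nonempty set $q\subseteq A$ of attributes that are compared with constants. Let $\pi[q]$ be the longest prefix of $\pi$ contained in $q$. A view $v\supseteq q$ answers $q$ at cost $s(v)$ without an index, and at cost $s(v)/s(\pi[q])$ with the index $\pi$.

### 2.2 Problem Statement

An instance consists of a database, a workload $Q$ of $m\ge2$ distinct queries, positive rational frequencies $f_q$, and an integer storage limit $b\ge s(A)$. Asgharzadeh Talebi et al. treat unit frequencies.

**Definition 1.** A *design* is a set of views that includes $A$, together with a set of indexes on these views. It is *feasible* if its storage is at most $b$. Its cost is the sum, over $q\in Q$, of $f_q$ times the least cost at which it answers $q$. The OLAP-VI problem asks for a feasible design of minimum cost.

### 2.3 The Reduced Search Space

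Let $V'$ consist of $A$ and all unions of one or more queries. For $v\in V'$, put $Q(v)=\{q\in Q:q\subseteq v\}$. Let $L_v$ consist of $\emptyset$ and all intersections of one or more members of $Q(v)$.

Order $L_v$ by inclusion and add a greatest element $\top$, which by convention is contained in no query. The digraph $G_v$ has an arc $(w,w')$ whenever $w'$ covers $w$ in this order. A *path* always runs from $\emptyset$ to $\top$. The formal sink is a notational convenience: our paths correspond one-to-one to those of Asgharzadeh Talebi et al.

For a path $C$ and $q\in Q(v)$, let $C[q]$ be the last node of $C$ contained in $q$. An index on $v$ *follows* $C$ if every node of $C$ other than $\top$ is one of its prefixes. Every path is followed by some index. Since paths are maximal chains, an index follows at most one path.

**Observation 1.** Let $v\in V'$.

(a) The family $L_v$ is closed under intersection. Each nonempty $w\in L_v$ is the intersection of the queries in $Q(v)$ that contain it.

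(b) Let $(w,w')$ be an arc, and let $q\in Q(v)$ contain $w$ but not $w'$. Then $q\cap w'=w$ if $w'\ne\top$, and $q=w$ if $w'=\top$.

(c) Every node $w\notin\{\emptyset,\top\}$ of a path $C$ equals $C[q]$ for some $q\in Q(v)$.

**Proof.** Part (a) is immediate. For (b), the set $q\cap w'$ belongs to $L_v$, contains $w$ and is smaller than $w'$; and a predecessor of $\top$ is maximal in $L_v$. For (c), part (a) gives a query that contains $w$ but not its successor on $C$. □

**Lemma 1** (Asgharzadeh Talebi et al. (2013)). If $\pi$ follows a path $C$ of $G_v$, then $\pi[q]=C[q]$ for all $q\in Q(v)$. Some optimal design uses only views in $V'$ and indexes that follow paths.

**Proof.** The first statement follows from Observation 1(b).

For the second, start with an optimal design. Replace each view $v\neq A$ by the union of the queries it contains, deleting the other attributes from its indexes, and discard it with its indexes if it contains no query. Neither storage nor cost increases.

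Now let $\pi$ be an index on $v\in V'$. Map each nonempty $\pi[q]$, for $q\in Q(v)$, to the intersection of the queries of $Q(v)$ containing it. The image lies between $\pi[q]$ and $q$, and the images form a chain in $L_v$. Extend this chain to a path $C$. Then $\pi[q]\subseteq C[q]$ for all $q\in Q(v)$, so an index following $C$ can replace $\pi$. □

In this notation, $IP2$ is the following program in binary variables, where $v\in V'$, $q\in Q(v)$, and $C$ is a path of $G_v$:

$$
\begin{aligned}
\min\quad&\sum_{q,v}f_q\,s(v)\Big(z_{qv}+\sum_C \frac{y_{qvC}}{s(C[q])}\Big)\\
\text{subject to}\quad&\sum_v\Big(z_{qv}+\sum_Cy_{qvC}\Big)=1\quad\text{for all }q,\qquad
\sum_v s(v)\Big(t_v+\sum_Cx_{vC}\Big)\le b,\\
&z_{qv}\le t_v,\qquad y_{qvC}\le x_{vC}\le t_v,\qquad t_A=1 .
\end{aligned}
$$

We measure a workload by three numbers:

- $N_{\rm path}$, the total number of paths in all $G_v$, which is the number of indexes in $IP2$;
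- $N_{\rm node}=\sum_{v\in V'}|L_v|$;
- $N_{\rm set}$, the number of nonempty sets in $V'\cup L_A$.

Note that $m\le N_{\rm set}\le\min\{2^k,2^{m+1}\}$.

## 3 Smaller Exact Models and Their Properties

The cost of a query depends on which prefixes are available on a view, but not on which index provides them. A model therefore need not name individual indexes.

### 3.1 Integer Programming Model $IP3$

We use three kinds of variables.

- A binary variable $t_v$, for $v\in V'$, indicates that $v$ is stored.
- A binary variable $y_{qvw}$, for $v\in V'$ and $w\in L_v$ with $w\subseteq q\subseteq v$, indicates that $q$ is answered from $v$ with prefix $w$.
- A continuous variable $x_v(w,w')\ge0$ is the flow on the arc $(w,w')$ of $G_v$.

Write $|x_v|=\sum_{w'}x_v(\emptyset,w')$ for the value of the flow in $G_v$. Model $IP3$ is

$$
\begin{aligned}
\min\quad&\sum_{q,v,w}f_q\,\frac{s(v)}{s(w)}\,y_{qvw}\\
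\text{subject to}\quad
&\sum_{v,w}y_{qvw}=1&&\text{for all }q,&&(1)\\
&\sum_w y_{qvw}\le t_v&&\text{for all }v\text{ and }q\in Q(v),&&(2)\\
&y_{qvw}\le\sum_{w'\not\subseteq q}x_v(w,w')&&\text{for all }y_{qvw}\text{ with }w\neq\emptyset,&&(3)\\
&\sum_{w'}x_v(w',w)=\sum_{w'}x_v(w,w')&&\text{for all }v\text{ and }\emptyset\ne w\in L_v,&&(4)\\
&\sum_v s(v)\,(t_v+|x_v|)\le b,\qquad t_A=1.&&&&(5)
\end{aligned}
$$

Since $G_v$ is acyclic, (4) allows us to decompose $x_v$ into path flows $\rho_{vC}\ge0$ with $\sum_C\rho_{vC}=|x_v|$. The right-hand side of (3) then equals

$$\Lambda_{qvw}=\sum_{C:\,C[q]=w}\rho_{vC}.\tag{6}$$

### 3.2 Properties of Model $IP3$

**Lemma 2.** The optimal value of $IP3$ equals that of OLAP-VI. Every feasible solution of $IP3$ yields, in polynomial time, a feasible design of no larger cost.

**Proof.** Take an optimal design as in Lemma 1. Let $t$ indicate its views, and send one unit of flow along the path of each index. If $q$ is answered from $v$ by an index following $C$, set $y_{qvw}=1$ for $w=C[q]$. If it is answered from $v$ without an index, set $y_{qv\emptyset}=1$. This solution is feasible and has the same cost.

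Conversely, let $(t,x,y)$ be feasible, and put
$$W_v=\{w\ne\emptyset:y_{qvw}=1\text{ for some }q\}.$$
By (3), at least one unit of flow passes through each member of $W_v$. A path meets an antichain at most once, so every antichain in $W_v$ has at most $|x_v|$ members.

Dilworth's theorem states that a finite partial order can be partitioned into as many chains as its largest antichain has elements. Such a partition can be found by bipartite matching. Thus $W_v$ splits into at most $|x_v|$ chains. For each chain, store an index on $v$ that has all its members as prefixes. Also store the views with $t_v=1$.

By (2) and (5), this is a feasible design. If $y_{qvw}=1$, it answers $q$ at cost at most $s(v)/s(w)$. □

**Lemma 3.** Model $IP3$ has at most $\min\{(k+m+1)N_{\rm node},\ (k+4)m2^{k-1}\}$ variables. Apart from variable bounds, it has $O(m\min\{N_{\rm node},2^k\})$ constraints.

**Proof.** For a fixed $q$, there are exactly $2^{|q|}2^{k-|q|}=2^k$ pairs of sets with $w\subseteq q\subseteq v$. Hence there are at most $m\min\{N_{\rm node},2^k\}$ variables $y$. The number of constraints is at most a constant times the number of these variables.

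If a node $w$ has several successors $w'$, the sets $w'\setminus w$ are nonempty, and they are pairwise disjoint because $L_v$ is closed under intersection. So there are at most $kN_{\rm node}$ arcs.

For a second bound, assign to each arc $(w,w')$ of $G_v$ with $w'\ne\top$ a query $q\in Q(v)$ containing $w'$ and an attribute $a\in w'\setminus w$. The tuple $(q,v,w,a)$ determines the arc, and each $q$ occurs in at most $|q|2^{k-1}$ such tuples. An arc into $\top$ starts at a query, and each query lies in at most $2^{k-1}$ views. So there are at most $(k+1)m2^{k-1}$ arcs.

Finally, $|V'|\le\min\{N_{\rm node},m2^{k-1}\}$. Adding the three counts proves the lemma. □

**Lemma 4.** The value of the linear relaxation of $IP3$ is at least that of $IP2$. The ratio of the two values is unbounded, even for $k=4$, $m=2$ and unit frequencies.

**Proof.** Given a fractional solution of $IP3$, keep $t$ and set
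$$z_{qv}=y_{qv\emptyset},\qquad x_{vC}=\min\{\rho_{vC},t_v\},\qquad y_{qvC}=y_{qvw}\,\rho_{vC}/\Lambda_{qvw},$$
where $w=C[q]$. We take $y_{qvC}=0$ if $w=\emptyset$ or $\Lambda_{qvw}=0$. Constraint (3) gives $y_{qvC}\le\rho_{vC}$, and (2) gives $y_{qvC}\le t_v$ and $z_{qv}\le t_v$. By (6), the assignment equations and the objective value are preserved. Storage does not increase. This proves the first statement.

For the second, take the rows $(i,i,i,j)$, with $1\le i\le2n$ and $j\in\{1,2\}$, on attributes $a_1,\dots,a_4$. Let $Q=\{\{a_1,a_2\},\{a_1,a_3\}\}$ and $b=7n$. Every nonempty subset of $u=\{a_1,a_2,a_3\}$ has size $2n$, and $s(A)=4n$.

The digraph $G_u$ has two paths, both through $\{a_1\}$. Setting $t_u$, both $x_{uC}$ and all four $y_{quC}$ to $1/2$ gives a fractional solution of $IP2$ with value $2$.

In the relaxation of $IP3$, fix $q$ and put $\mu_v=\sum_{w\ne\emptyset}y_{qvw}$. By (2), (3) and (6), $\mu_v\le\min\{t_v,|x_v|\}$. The storage used beyond the raw-data view is therefore at least $4n\sum_v\mu_v$, so $\sum_v\mu_v\le3/4$. The remaining weight of $q$ costs at least $2n$ per unit. The two queries together cost at least $n$. □

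Lemmas 2–4 give our first theorem.

**Theorem 1.** For every instance of OLAP-VI:

i) model $IP3$ has the optimal value of OLAP-VI, and each of its optimal solutions yields an optimal design in polynomial time;

ii) it has at most $\min\{(k+m+1)N_{\rm node},\,(k+4)m2^{k-1}\}$ variables and $O(m\min\{N_{\rm node},2^k\})$ constraints other than variable bounds;

iii) its linear relaxation is at least as strong as that of $IP2$.

There are instances on which the ratio of the two relaxation values is arbitrarily large.

### 3.3 Integer Programming Model $IP4$

Model $IP3$ has variables for pairs $(v,w)$. We can avoid these pairs by letting the sizes appear in more constraints. We make no claim about the relaxation of the resulting model.

Binary variables $u_{qv}$, for $q\subseteq v\in V'$, and $z_{qw}$, for $w\in L_A$ with $w\subseteq q$, choose the view and the prefix of $q$ separately. For distinct queries $q,r$, a binary variable $\ell_{qr}$ says that $r$ is the next query on the index of $q$. We keep the binary variables $t_v$, and add continuous variables $p_{qw},h_q\ge0$ and $o_q\in[1,m]$. Further continuous variables are defined by the equations
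$$\sigma_q=\sum_v s(v)u_{qv},\qquad \alpha_{qa}=\sum_{v\ni a}u_{qv},\qquad \beta_{qa}=\sum_{w\ni a}z_{qw}\qquad(a\in A).$$

Model $IP4$ minimizes $\sum_{q,w}f_q\,p_{qw}/s(w)$ subject to the following constraints, for all values of the free subscripts:

$$
\begin{aligned}
&\sum_vu_{qv}=1,\quad\sum_wz_{qw}=1,\quad u_{qv}\le t_v,\quad t_A=1,&&(7)\\
&\sum_wp_{qw}=\sigma_q,\quad p_{qw}\le s(A)z_{qw},&&(8)\\
&|\alpha_{qa}-\alpha_{ra}|\le1-\ell_{qr},\quad\beta_{qa}-\beta_{ra}\le1-\ell_{qr},&&(9)\\
&\sum_r\ell_{qr}\le1,\quad\sum_r\ell_{rq}\le1,\quad o_q+1\le o_r+m(1-\ell_{qr}),&&(10)\\
&h_q\ge\sigma_q-s(A)\Big(z_{q\emptyset}+\sum_r\ell_{qr}\Big),\quad\sum_vs(v)t_v+\sum_qh_q\le b.&&(11)
\end{aligned}
$$

The last inequalities in (10) are the cycle-elimination constraints of Miller et al. (1960).

**Theorem 2.** Model $IP4$ has $O(kmN_{\rm set})$ nonzero coefficients. Its optimal value equals that of OLAP-VI, and each of its optimal solutions yields an optimal design.

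**Proof.** The defining equations have $O(kmN_{\rm set})$ nonzero coefficients, (9) has $O(km^2)$, and the rest of the model has $O(mN_{\rm set}+m^2)$. The size bound follows from $m\le N_{\rm set}$.

A feasible solution chooses a view $v_q$ and a set $w_q$ for each query. By (8), its value is $\sum_qf_qs(v_q)/s(w_q)$. By (10), the links $\ell$ partition $Q$ into sequences. By (9), along each sequence $v_q$ is constant and $w_q$ is nondecreasing. So one index provides all the prefixes of a sequence, and no index is needed if its last query has $w_q=\emptyset$. Otherwise (11) charges that query at least $s(v_q)$. We obtain a feasible design of no larger cost.

Conversely, take an optimal design as in Lemma 1. Give each query its view and the prefix $C[q]\in L_v\subseteq L_A$, or $\emptyset$ if it uses no index. Link the queries that use the same index in nondecreasing order of prefix, and let $o_q$ be the position of $q$ in its sequence. Set $h_q=\sigma_q$ for the last query on each index, and $h_q=0$ for all others. With $p$ determined by (8), this solution is feasible and has the cost of the design. □

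### 3.4 Numeric Examples

**Example 1.** Let $k\ge3$, fix $a_0\in A$, and let $Q=\{A\setminus\{a\}:a\ne a_0\}$. Then $V'=Q\cup\{A\}$, and $L_A$ consists of $\emptyset$ and all proper subsets of $A$ containing $a_0$. Hence
$$N_{\rm path}=(k-1)!+k-1,\qquad N_{\rm node}=2^{k-1}+2(k-1),\qquad N_{\rm set}=2^{k-1}.$$
A direct count gives $k!+5k-4$ variables in $IP2$ and $(k-1)2^{k-1}+6k-4$ in $IP3$.

| attributes | queries | variables in $IP2$ | variables in $IP3$ |
|---:|---:|---:|---:|
| 7 | 6 | 5,071 | 422 |
| 10 | 9 | 3,628,846 | 4,664 |
| 13 | 12 | 6,227,020,861 | 49,226 |

**Table 1.** Model sizes for the workloads of Example 1.

More generally, Theorem 1 guarantees at most 3,481,600 variables for every workload with 13 attributes and 50 queries. These are the dimensions of an instance on which Asgharzadeh Talebi et al. could not solve $IP2$ within their time limit. Our figures are counts of variables; we have not measured solver times.

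## 4 Lower Bounds on the Size of Exact Models

Fix a workload $Q$. Throughout this section we assume one of two settings.

- **Variable frequencies.** The workload is arbitrary. The parameter vector $\theta$ of an instance consists of the sizes $s(X)$ for $X\ne\emptyset$, the limit $b$, and the frequencies.
- **Unit frequencies.** The queries share an attribute, and all $f_q=1$. The vector $\theta$ consists of the sizes and $b$.

Example 1 belongs to the second setting.

**Definition 2.** A *rational model* for $Q$ is a mixed-integer linear program with fixed variables and constraints, in which each integer variable ranges over a fixed finite set. Its coefficients, including right-hand sides, are real rational functions of $\theta$, and its objective has no constant term. It is *exact* if it has the optimal value of OLAP-VI on every instance at which its coefficients are defined. It is *standard* if $b$ occurs only as the right-hand side of one constraint $a\cdot\xi\le b$, and all other constraints have constant coefficients.

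Models $IP1$, $IP2$ and $IP3$ are standard, and $IP4$ is rational. Some restriction on the dependence on the data is necessary, since otherwise one coefficient could hold the optimal value.

### 4.1 Instances That Isolate a Path

Not every nondecreasing function is the size function of a database. The next lemma supplies enough actual databases for our purposes.

**Lemma 5.** Let $g$ be positive and nondecreasing on the nonempty subsets of $A$, let $\beta>0$, and let $f^*$ be a frequency vector allowed in the setting. Let $\Psi$ be a nonzero polynomial in $\theta$. There is a sequence of instances, all with $\Psi(\theta)\ne0$, and of numbers $\lambda\to\infty$, such that
$$s(X)/\lambda\to g(X)\ \ (X\ne\emptyset),\qquad (b-s(A))/\lambda\to\beta,\qquad f\to f^*.$$

**Proof.** Using the level sets of $g$, write $g=\sum_U c_U\mathbf 1_U$. Here $c_U>0$, and each $U$ is an upward-closed family that contains $A$ but not $\emptyset$.

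For one such $U$, let $Y_1,\dots,Y_p$ be the subsets of $A$ outside $U$. For the $n$th instance, form a relation with one row for each $z\in\{1,\dots,n\}^p$, in which attribute $a$ has the value $(z_i:a\notin Y_i)$. Its projection onto $X$ has $n^{|\{i:X\not\subseteq Y_i\}|}$ rows. This is $n^p$ for $X\in U$ and at most $n^{p-1}$ otherwise.

Take $\lceil\lambda c_U/n^p\rceil$ copies of this relation for each $U$, using disjoint values in all copies. Sizes of nonempty sets add under this union. If $\lambda\ge n$ is large enough in terms of $n$, then $s(X)/\lambda=g(X)+O(1/n)$.

We now perturb the instance. Fix one row. For each $Y\subsetneq A$, add $e_Y$ rows that agree with it on $Y$ and have new values elsewhere. This increases $s(X)$ by $\sum_{Y\not\supseteq X}e_Y$. These $2^k-1$ increments determine the $2^k-1$ numbers $e_Y$ linearly. Indeed, $X=A$ gives their total, hence every sum $\sum_{Y\supseteq X}e_Y$, and then each $e_Y$ follows by downward induction.

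Set $b=s(A)+\lfloor\beta\lambda\rfloor+e'$. With variable frequencies, also set $f_q=f_q^*+e''_q/n$. The map from $(e,e',e'')$ to $\theta$ is an invertible affine map. A nonzero polynomial of degree $d$ cannot vanish on the whole grid with coordinates in $\{0,\dots,d\}$. So some perturbation with entries in $\{0,\dots,\deg\Psi\}$ gives $\Psi(\theta)\ne0$. Such bounded perturbations do not affect the limits. □

For $v\in V'$ and a path $C$ of $G_v$, define the rational function
$$\Phi_{vC}(\theta)=\sum_{q\in Q(v)}f_q\frac{s(v)}{s(C[q])}+\sum_{q\notin Q(v)}f_q\,s(A).$$

**Lemma 6.** For every $v\in V'$, path $C$ of $G_v$ and nonzero polynomial $\Psi$, there is an instance with $\Psi(\theta)\neq0$ in which every optimal design consists of $A$, $v$ and one index following $C$. Its optimal value is $\Phi_{vC}(\theta)$.

**Proof.** Let $C$ be $\emptyset,w_1,\dots,w_r,\top$. Let $Q_1$ consist of the queries of $Q(v)$ containing $w_1$, and put $Q_0=Q(v)\setminus Q_1$.

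With variable frequencies, let $f^*_q=m$ on $Q_1$ and $f^*_q=1$ elsewhere. With unit frequencies, the shared attribute gives $w_1=\bigcap Q(v)$, so $Q_0$ is empty. In both settings, $F=\sum_{q\in Q_0}f_q^*$ satisfies $F<m$ and $F<f_q^*$ for all $q\in Q_1$.

Let $\gamma(X)=|\{j:w_j\subseteq X\}|\le k$, and define
$$g(X)=\begin{cases}\big(1-\gamma(X)/(10k)\big)^{-1}&\text{if }\emptyset\ne X\subseteq v,\\ 3m&\text{if }X\not\subseteq v.\end{cases}$$
This function is nondecreasing, and it lies in $[1,10/9]$ on subsets of $v$. Apply Lemma 5 with $\beta=5/2$ if $v\ne A$, and with $\beta=3/2$ if $v=A$.

Call each index, and each view other than $A$, an *item*. Far enough along the sequence, the feasible designs are as follows. If $v\ne A$, they have at most two items, each a subset of $v$ or an index on such a subset. If $v=A$, they have at most one item. Queries outside $Q(v)$ thus cost $s(A)$ in every feasible design, and we compare costs on $Q(v)$ only.

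For a design as in the statement, this cost divided by $\lambda$ tends to $g(v)F\le 10F/9$. Every other feasible design falls under one of four cases.

1. *There is no index.* The corresponding limit is at least $F+\sum_{q\in Q_1}f^*_q>2F$.

2. *There is an index on a view $u\ne v$.* Then $v\ne A$ and $u\subsetneq v$, and the only items are $u$ and this index. Since $v$ is the union of $Q(v)$, some query in $Q(v)$ must scan $A$. The limit is at least $3m$.

3. *The design consists of $A$, $v$ and an index on $v$ whose first attribute is outside $w_1$.* By Observation 1(a), some $q\in Q_1$ lacks that attribute. The limit is at least $g(v)f_q^*>g(v)F$.

4. *The design consists of $A$, $v$ and an index $\pi$ on $v$ that starts in $w_1$ but does not follow $C$.* By Observation 1(b), the queries of $Q_0$ are disjoint from $w_1$. They cost exactly $s(v)$, as they do under an index following $C$. The cost on $Q_1$, now not divided by $\lambda$, tends to
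$$g(v)\sum_{q\in Q_1}f_q^*\Big(1-\frac{\gamma(\pi[q])}{10k}\Big).$$
We always have $\gamma(\pi[q])\le\gamma(q)$, and an index following $C$ attains equality for every $q$. Here some $w_j$ is not a prefix of $\pi$. The shortest prefix containing $w_j$ then has an attribute outside $w_j$, and some query $q\in Q_1$ with $q\supseteq w_j$ lacks that attribute. For this query $\gamma(\pi[q])<\gamma(q)$, so the limit is strictly larger than for an index following $C$.

There are finitely many designs, so every sufficiently late instance of the sequence has the required property. □

### 4.2 Counting Variables and Coefficients

**Lemma 7.** In an exact rational model, every $\Phi_{vC}$ belongs to the field generated over $\mathbb R$ by the coefficients. If the model is standard, every $\Phi_{vC}$ is a real linear combination of the objective coefficients.

**Proof.** Let $c$ be the objective vector, and count variable bounds as constraints. A *basis* consists of values for the integer variables, a set $I$ of continuous variables, and $|I|$ constraints whose matrix on $I$ has a determinant that is not identically zero. Make these constraints tight and set the other continuous variables to zero. Cramer's rule gives a vector $\xi(\theta)$ with entries in the field generated by the coefficients. There are finitely many bases.

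A finite optimum at $\theta$ is attained at $\xi(\theta)$ for some basis whose determinant is nonzero at $\theta$. To see this, fix the integer part of an optimal solution. A minimal face of the optimal set of the remaining linear program is the solution set of a subsystem of tight constraints. A largest nonsingular submatrix of that subsystem gives the basis.

Suppose that $c\cdot\xi-\Phi_{vC}$ is a nonzero rational function for every basis. Let $\Psi$ be the product of the numerators of these functions and the denominators of all coefficients. On the instance given by Lemma 6, the model is defined and its optimal value differs from $\Phi_{vC}(\theta)$. This contradicts exactness. Hence $\Phi_{vC}=c\cdot\xi$ identically for some basis, which proves the first statement.

Now let the model be standard. If this basis omits the constraint $a\cdot\xi\le b$, then $\xi$ is constant and we are done. Otherwise its other equations define a line with constant vectors $\xi^0,\xi^1$, and
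$$\xi=\xi^0+\frac{b-a\cdot\xi^0}{a\cdot\xi^1}\,\xi^1 .$$
None of $\Phi_{vC}$, $c$ and $a$ involves $b$. Therefore $c\cdot\xi^1=0$ and $\Phi_{vC}=c\cdot\xi^0$. □

**Theorem 3.** Let $Q$ be any workload with variable frequencies, or a workload with unit frequencies whose queries share an attribute.

i) A fixed set of views and indexes that contains an optimal design for every instance with workload $Q$ includes all of $V'$ and at least $N_{\rm path}$ indexes.

ii) Every exact standard model for $Q$ has at least $N_{\rm node}/(3k+3)$ variables.

iii) Every exact rational model for $Q$ has at least $N_{\rm set}/k$ nonconstant coefficients.

**Proof.** Part (i) follows from Lemma 6, since an index follows at most one path.

For (ii), call $v\in V'$ *trivial* if $Q(v)=\{v\}$. A trivial view belongs to $L_A$ and has $|L_v|=2$. The view $A$ is nontrivial because $m\ge2$. Hence the nontrivial views contribute at least $N_{\rm node}/3$ to $N_{\rm node}$.

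Call the members of $L_v\setminus\{\emptyset,v\}$ the *inner nodes* of $v$. Each nontrivial view has one. Set all frequencies to $1$, so that each $\Phi_{vC}$ is a Laurent polynomial in the sizes with positive coefficients. Let $w$ be an inner node of $v$. By Observation 1(c), the monomial $s(v)/s(w)$ occurs in $\Phi_{v'C'}$ exactly when $v'=v$ and $w$ lies on $C'$.

For each nontrivial $v$, repeatedly choose a path through an inner node missed by the earlier paths, until none is left. The chosen paths cover $L_v$, and each has at most $k+1$ nodes in $L_v$. In total we choose at least $N_{\rm node}/(3k+3)$ paths. Each of their functions has a monomial absent from its predecessors, so they are linearly independent. They were therefore also independent before the frequencies were set to $1$. By Lemma 7, the objective has at least this many coefficients.

For (iii), the sets whose sizes occur in one $\Phi_{vC}$ form a chain of nonempty sets, so there are at most $k$ of them. Every set counted by $N_{\rm set}$ occurs in some $\Phi_{vC}$. Indeed, a nontrivial view occurs in a numerator, and every other such set is an inner node of $A$.

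We can thus choose at least $N_{\rm set}/k$ of these functions, each depending on a variable absent from its predecessors. They are algebraically independent over $\mathbb R$. By Lemma 7 they lie in the field generated by the nonconstant coefficients, whose transcendence degree is at most the number of those coefficients. □

Under the hypotheses of Theorem 3, then, $IP2$ is the best possible pruning that depends only on the workload. Model $IP3$ has the fewest variables among exact standard models up to a factor $O(k(k+m))$. Model $IP4$ has the fewest nonzero coefficients among exact rational models up to a factor $O(k^2m)$.

## 5 Pruning That Depends on the Data

Theorem 3(i) leaves open whether one could prune much further after reading the database and the storage limit.

**Definition 3.** A *pruning algorithm* is a deterministic algorithm that receives a unit-frequency instance, including the database and the table of all $2^k$ sizes. It outputs a list of indexes that includes all the indexes of some optimal design.

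Model $IP3$ can be written down in time polynomial in the length of this input. To show that pruning is harder, we first make the indexes of every optimal design encode prescribed permutations.

**Lemma 8.** Let $K$ be a set of at least two attributes. Let $\psi$ be a CNF formula with $\nu$ variables and at most three literals per clause. Suppose that its variables include $y_{jS}$ for $1\le j\le J$ and $\emptyset\ne S\subsetneq K$, where $J\geq1$. Suppose also that each satisfying assignment $\alpha$ determines permutations $\sigma_1^\alpha,\dots,\sigma_J^\alpha$ of $K$ such that $y_{jS}$ is true exactly when $S$ is a prefix of $\sigma_j^\alpha$.

Then one can construct in polynomial time a unit-frequency instance, with $K\subseteq A$ and $k=O(\log\nu)$, that has the following property. If $\psi$ is satisfiable, then for every optimal design there is a satisfying assignment $\alpha$ such that, for each $j$, some index of the design lists $K$ in the order $\sigma_j^\alpha$.

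**Proof.** We first use frequencies, and remove them at the end.

*Attributes.* Let $h=\lceil\log_2 2\nu\rceil$. Greedily choose words of length $3h$ over 16 letters so that any two agree in fewer than $h$ positions. Each choice excludes at most $\binom{3h}{h}16^{2h}\le2^{11h}$ of the $2^{12h}$ words, so we obtain at least $2\nu$ words in polynomial time. As in Kautz and Singleton (1964), regard each word as a set of $3h$ position-letter pairs in a universe of size $48h$. None of these sets is contained in the union of three others.

Give each literal $\ell$ its own such set $c_\ell$ in a universe $B$. Give each $j$ its own such set $\tau_j$ in a second universe $B'$. The attribute set is the disjoint union $B\cup B'\cup K$. Its size is $k_0=96h+|K|=O(\log\nu)$, since $\nu\ge2^{|K|}-2$.

*Database.* Call a set a *key* if it contains some $c_\ell$ or some $\tau_j\cup K$. Start with one row. For each non-key $Y$, add $n_Y$ rows that agree with it on $Y$ and have new values elsewhere. Here $n_Y=2^{k_0}$ if $Y\subseteq B$, and $n_Y=1$ otherwise. There are $N\le4^{k_0}$ rows, and
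$$s(X)=N-\sum_{\text{non-keys }Y\supseteq X}n_Y.$$
This formula has three consequences.

- (D1) We have $s(X)=N$ exactly when $X$ is a key.
- (D2) If $X$ is a non-key and $X\subsetneq X'$, then $s(X)<s(X')$.
- (D3) If $X\subseteq B$ is a non-key and $X'\not\subseteq B$, then $s(X)<s(X')$.

*Workload.* The *heavy* queries have frequency $W=2^{5k_0}$. They are the set $c_x\cup c_{\neg x}$ for each variable $x$, the union of the sets $c_\ell$ over each clause, and the set $\tau_j\cup K$ for each $j$. The *light* queries have frequency $1$ and are
$$q_{jS}=\tau_j\cup S\cup c_{\neg y_{jS}}.$$
Set $b=(1+\nu+J)N$.

Every query is a key, so every view that answers a query has size $N$. A query costs $1$ if the prefix it uses is a key. Otherwise it costs more than $1+1/N$ and at most $N$.

*Optimal designs.* Suppose that $\psi$ is satisfiable. The *canonical design* of a satisfying assignment $\alpha$ has $\nu+J$ indexes on the raw-data view. For each true literal $\ell$, one index starts with $c_\ell$. For each $j$, one index starts with $\tau_j$ followed by $\sigma_j^\alpha$. This design is feasible, and each heavy query costs $1$ in it. The light queries together cost less than $2^{k_0}N\le W/N$. Hence each heavy query costs $1$ in every optimal design.

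Fix an optimal design. For each query $c_x\cup c_{\neg x}$ and each query $\tau_j\cup K$, choose an index that answers it at cost $1$. The *head* of this index is its shortest prefix that is a key, and it is contained in the query.

The head for $x$ contains $c_x$ or $c_{\neg x}$. Choose such a literal and declare it true; this defines an assignment $\alpha$. The set of this literal is not contained in the query of any other variable. The head for $j$ is $\tau_j\cup K$. So the $\nu+J$ heads, and hence the indexes, are distinct. They use up the storage limit, so the design has no other index and no view besides the raw-data view.

Each clause query contains a head, and hence the set of a true literal. That literal must belong to the clause. Thus $\alpha$ satisfies $\psi$.

We compare our design with the canonical design of $\alpha$. If $y_{jS}$ is false, then $q_{jS}$ has the least possible cost, $1$, in the canonical design. If $y_{jS}$ is true, its canonical cost is at most $N/s(\tau_j\cup S)$. In this case, let $p$ be the prefix used by $q_{jS}$ in our design.

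- Suppose that it uses no index, or the index of a variable. The head of such an index contains the set of a true literal, and so is not contained in $q_{jS}$. Then $p$ is a non-key subset of $B$, and $s(p)<s(\tau_j\cup S)$ by (D3).
- Suppose that it uses the index with head $\tau_{j'}\cup K$. Since $S\ne K$, we have $p\subseteq(\tau_{j'}\cap\tau_j)\cup S$. By (D2), $s(p)<s(\tau_j\cup S)$ unless $j'=j$ and $p=\tau_j\cup S$.

Every query therefore costs at least as much in our design as in the canonical one, and optimality forces equality. So the index for $j$ has the prefix $\tau_j\cup S$ for every nonempty proper prefix $S$ of $\sigma_j^\alpha$. It lists $K$ in the order $\sigma_j^\alpha$.

*Unit frequencies.* Add a set $Z$ of $5k_0$ attributes that are constant in the database. Replace each heavy query $q$ by the $W$ queries $q\cup Z'$ with $Z'\subseteq Z$, each of frequency $1$.

Appending $Z$ to all views and to the end of all indexes turns an old design into a new one without increasing storage or cost. Conversely, delete $Z$ from a new design and discard the views that become empty. Storage does not increase, and each old query costs no more than any of its copies did. So deletion maps optimal designs to optimal designs, and it preserves the order of $K$ in every index. The new instance has $k=6k_0$ attributes and the required property. □

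We also need the following case of the main theorem of Guruswami et al. (2009), obtained by taking their parameters $\alpha=1$ and $\varepsilon=1/2$.

**Lemma 9** (Guruswami et al. (2009)). For integers $n$ and $2\le R\le2^n$, there is a map
$$\Gamma:\{0,1\}^n\times\{1,\dots,\Delta\}\to\{1,\dots,M\},$$
computable in time polynomial in $n$, with $\Delta=O((n\log R)^2)$ and $M\le\Delta^2R^2$. For every set $E$ of at most $R$ strings, the values $\Gamma(e,d)$ with $e\in E$ and $1\le d\le\Delta$ include at least $\Delta|E|/2$ distinct elements.

**Theorem 4.**

i) If some pruning algorithm runs in polynomial time, then P = NP.

ii) There is an absolute constant $\delta>0$ with the following property. If some pruning algorithm runs in quasi-polynomial time and lists at most $k^{\delta k}$ indexes whenever $k$ is large, then every problem in NP can be solved in deterministic quasi-polynomial time.

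**Proof.** We use the algorithm to decide whether a Boolean formula $\varphi$ of large length $n$ is satisfiable. Regard its assignments as strings in $\{0,1\}^n$.

Let $|K|=\kappa=\lceil\log_2n\rceil$ and $R=\lfloor(\kappa!)^{1/3}\rfloor$. Then $R=n^{\Theta(\log\log n)}$. For large $n$, Lemma 9 gives $\Delta\le n^3$ and $M\le n^6R^2\le\kappa!$. We may therefore read the values of $\Gamma$ as permutations of $K$, using lexicographic ranks.

For a string $\alpha$, let $\alpha^{(i)}$ be obtained by setting all bits after the $i$th to zero. For each pair $j=(i,d)$ with $1\le i\le n$ and $1\le d\le\Delta$, put
$$\sigma_j^\alpha=\Gamma(\alpha^{(i)},d).$$
A circuit of size polynomial in $n$ computes $\varphi(\alpha)$ and, for all $j$ and $S$, whether $S$ is a prefix of $\sigma_j^\alpha$. Introducing a variable for each gate and requiring $\varphi(\alpha)=1$ gives a formula $\psi$ as in Lemma 8. The resulting instance has $\kappa\le k\le\eta\kappa$ for an absolute constant $\eta$. Its length, including the table of sizes, is polynomial in $n$.

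Run the pruning algorithm. Let $T$ be the set of orders of $K$ that occur in listed indexes on views containing $K$. Under the hypothesis of (i), $|T|$ is polynomial in $n$. Under that of (ii), with $\delta=1/(4\eta)$, we have $|T|\le(\eta\kappa)^{\kappa/4}=o(R)$. In both cases $2|T|+1\le R$ for large $n$.

Call a string $e$ *good* if $\Gamma(e,d)\in T$ for all $d$. There are at most $2|T|$ good strings, since by Lemma 9 any $2|T|+1$ strings have more than $|T|$ values. If $\varphi$ is satisfiable, Lemma 8 gives a satisfying string $\alpha$ for which $\alpha^{(1)},\dots,\alpha^{(n)}$ are all good.

Start with $E_0=\{0^n\}$. To form $E_i$, set bit $i$ of each member of $E_{i-1}$ in both ways, and keep the good strings. Each of $E_1,\dots,E_n$ has at most $2|T|$ members. If $\varphi$ is satisfiable, then $\alpha^{(i)}\in E_i$ for all $i$ by induction. Testing the members of $E_n$ therefore decides satisfiability. Apart from the pruning algorithm, the time used is polynomial in $n$ and $|T|$. This proves both parts. □

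**Remark 1.** Theorem 4 is a worst-case statement about algorithms that must always retain an optimal design. It does not restrict heuristics, or exact methods that generate indexes during an exponential-time search.

## 6 Conclusion

The factorial size of the earlier exact model comes from naming indexes one at a time, and reformulation removes it. Specifically:

- Model $IP3$ is exact, has at most $(k+4)m2^{k-1}$ variables, and has a linear relaxation at least as strong as that of $IP2$.
- With variable frequencies, or with unit frequencies and a shared attribute, $IP3$ and $IP4$ have minimum size among exact standard and exact rational models respectively, up to factors polynomial in $k$ and $m$.
- Pruning cannot be done in time polynomial in the size of the data cube unless P = NP. If NP is not contained in quasi-polynomial time, even quasi-polynomial pruning must list $k^{\Omega(k)}$ indexes for infinitely many $k$.

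We do not know whether Theorem 3 holds for unit frequencies without a shared attribute. A computational comparison of $IP2$, $IP3$ and $IP4$ also remains to be done.
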